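\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{{\rm E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\omax}{\otimes_{\max}}
\newcommand{\omin}{\otimes_{\min}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\bH}{\mathbf H}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bK}{\mathbf K}

\begin{document}
\title[WIGNER MATRICES OVER $C^*$-ALGEBRAS]{EXTREME EIGENVALUES OF WIGNER MATRICES OVER $C^*$-ALGEBRAS WITH THE LOCAL LIFTING PROPERTY, AND A CRITERION FOR NUCLEARITY}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bai and Yin determined when the largest eigenvalue of a Wigner matrix converges almost surely, and Yin, Bai and Hu did so for quaternion entries. We let the entries lie in a fixed finite dimensional subspace of a unital $C^*$-algebra $A$ with the local lifting property, such as the full $C^*$-algebra of a free group. We give necessary and sufficient conditions for the almost sure convergence of the ends of the spectrum. The limit is computed in the \emph{maximal} tensor product of $A$ with a free probability space, whereas the known results for exact algebras give the minimal one. Without the lifting property the limit need not exist. We then show that, for an arbitrary unital $C^*$-algebra $A$, the two tensor products with the algebra of two free semicircular variables, or with $C^*_{\rm red}(\mathbb F_2)$, agree only if $A$ is nuclear. It follows that every exact $C^*$-algebra with the local lifting property is nuclear.
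\end{abstract}
\maketitle

\section{Introduction}

Let $\bH_n$ be the $n\times n$ corner of an infinite Hermitian array with iid entries of variance $\sigma^2$ above the diagonal. Bai and Yin \cite{BY} found the exact conditions under which the largest eigenvalue of $n^{-1/2}\bH_n$ converges almost surely (a.s.). The limit is then $2\sigma$. Yin, Bai and Hu \cite{YBH} obtained the same answer for quaternion entries, viewed as $2\times2$ complex blocks. They bound the trace of a product of entries by twice the product of their norms. The factor two is the size of the block, and any fixed size would be harmless in the moment method. The argument gives nothing when the entries are operators on an infinite dimensional space. This is the case studied here.

Let $A$ be a unital $C^*$-algebra. Let $x_{jk}$, $j\le k$, be independent random elements of a fixed finite dimensional subspace of $A$. We assume that the $x_{jj}$ are self-adjoint and identically distributed, and that the $x_{jk}$, $j<k$, are identically distributed. Put $x_{kj}=x_{jk}^*$. We call
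$$\bH_n=(x_{jk})_{j,k\le n}\in M_n(A)$$
a \emph{Wigner matrix over $A$}, and write $\bQ_n=n^{-1/2}\bH_n$. For a self-adjoint element $z$ of a $C^*$-algebra, $\lmax(z)$ is the largest point of its spectrum. We keep the name ``largest eigenvalue'' for it.

Haagerup and Thorbj{\o}rnsen \cite{HT} proved that, if $A$ is exact and $X_1^{(n)},\dots,X_r^{(n)}$ are independent normalized GUE matrices, then
\begin{equation}\label{HT}
\|P(X^{(n)})\|\to\|P(s)\|_{\min}\quad\text{a.s.}
\end{equation}
for every noncommutative polynomial $P$ with coefficients in $A$. Here $s=(s_1,\dots,s_r)$ is a free semicircular family, and the norm is that of the minimal (spatial) tensor product. Other laws of the entries are treated in \cite{Sch,And,BvH}. Pisier \cite{Pis14} obtained upper bounds for the larger class of subexponential algebras, and matrix coefficients of rapidly growing size are studied in \cite{BC,MdlS,CGV}. In particular, Chen, Garza-Vargas and van Handel \cite{CGV} proved \eqref{HT} for algebras with subexponential constant one. All the limits identified in these works are minimal tensor norms.

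For the full $C^*$-algebra of a free group, \eqref{HT} is known to fail; this phenomenon lies behind the work of Junge and Pisier \cite{JP}. In the introduction of \cite{Pis14}, Pisier asks what becomes of the limit when the coefficients are neither exact nor subexponential. We answer this question for the algebras with Kirchberg's \emph{local lifting property} (LLP) \cite{Kir}. A unital $C^*$-algebra has the LLP if every unital completely positive (ucp) map from it into a quotient $B/J$ has a ucp lift to $B$ on each finite dimensional operator subsystem. The class contains the nuclear algebras and the full $C^*$-algebras of free groups, and it is stable under $A\mapsto M_m(A)$ and under full unital free products \cite{Pis20}.

We prove that over such an algebra the Bai--Yin conditions are still necessary and sufficient, and that the limit still depends only on the covariance of an entry. It is, however, computed in the \emph{maximal} tensor product. We then determine when the new limit coincides with the old one: this happens for all polynomials if and only if $A$ is nuclear.

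The second step has a consequence outside random matrix theory: an exact algebra with the LLP is nuclear. By Kirchberg's results this was known for algebras which are, in addition, quotients of algebras with the weak expectation property \cite{Kir,Oza}. He conjectured that every $C^*$-algebra is such a quotient, but this was refuted in \cite{JNVWY}. We are not aware of an earlier proof without the additional hypothesis.

\section{Main theorems}

A \emph{tracial von Neumann algebra} $(\cN,\tau)$ is one with a faithful normal tracial state. Semicircular and circular variables have variance one. We write $\cS_r$ and $\cL_r$ for the unital $C^*$-algebra and the von Neumann algebra generated by free semicircular variables $s_1,\dots,s_r$.

We first describe the limit. If $\E\|x_{12}\|^2<\infty$, we can write
\begin{equation}\label{expand}
x_{jk}-\E x_{12}=\sum_{\alpha=1}^d\eta_{jk}^\alpha\, b_\alpha\qquad(j<k),
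\end{equation}
where $b_\alpha\in A$ and the $\eta_{jk}$ are iid centered vectors in $\mathbb R^d$ with identity covariance. Let $(\cN,\tau)$ contain free circular variables $c_1,\dots,c_d$ and, free from them, increasing projections $e(u)$ with $\tau(e(u))=u$, $0\le u\le1$. For $m$ a power of two, put
$$t_\alpha^{(m)}=\sum_{1\le p<q\le m}e_pc_\alpha e_q,\qquad e_p=e(p/m)-e((p-1)/m).$$
Since $\|t_\alpha^{(2m)}-t_\alpha^{(m)}\|=2/\sqrt{2m}$, these elements converge in norm to the upper triangular part $t_\alpha$ of $c_\alpha$, introduced by Dykema and Haagerup \cite{DH}. Define
\begin{equation}\label{h}
h=\sum_{\alpha=1}^d\left(b_\alpha\otimes t_\alpha+b_\alpha^*\otimes t_\alpha^*\right)\in A\omax\cN .
\end{equation}
The elements $t_\alpha+t_\alpha^*$ are free semicircular variables. So for self-adjoint entries we have simply $h=\sum_\alpha b_\alpha\otimes s_\alpha$.

\begin{thm}\label{th1}
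Let $A$ be a unital $C^*$-algebra with the LLP, and let $\bH_n$ be a Wigner matrix over $A$, with entries in a fixed finite dimensional subspace. Then $\lmax(\bQ_n)$ converges a.s.\ to a finite constant $\xi$ if and only if
\begin{equation}\label{con}
\begin{split}
({\rm i})\quad&\E\left(\lmax(x_{11})^+\right)^2<\infty,\\
({\rm ii})\quad&\E\|x_{12}\|^4<\infty,\\
({\rm iii})\quad&\E x_{12}\text{ is self-adjoint and }\E x_{12}\le0,\\
({\rm iv})\quad&\xi=\lmax(h),\text{ computed in }A\omax\cN.
\end{split}
\end{equation}
\end{thm}

Applying this also to $-\bH_n$, we see that both ends of the spectrum converge a.s.\ to finite constants if and only if $\E\|x_{11}\|^2<\infty$, $\E\|x_{12}\|^4<\infty$ and $\E x_{12}=0$. The quaternion matrices of \cite{YBH} are Wigner matrices over $M_2(\mathbb C)$. Subsection \ref{nolimit} shows that the LLP cannot be omitted.

\begin{remark}\label{example}
Let $A$ be the universal $C^*$-algebra of $r$ self-adjoint unitaries $v_1,\dots,v_r$. It is a full free product of copies of $\mathbb C^2$, so it has the LLP. Let all entries be uniform on $\{\pm v_1,\dots,\pm v_r\}$. Then $x_{jk}^2=1$ and $h=r^{-1/2}\sum_iv_i\otimes s_i$. In each fixed finite dimensional representation of $A$ the limit is $2$. In $A$ itself,
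$$\kappa\sqrt r\le\xi\le\kappa\sqrt r+4,\qquad\text{where }\kappa=\tau(|s_1|)=\frac8{3\pi}.$$
For the lower bound, let $s_i$ act on $L^2(\cL_r)$ by left multiplication, let $v_i$ act by right multiplication by ${\rm sign}(s_i)$, and test $h$ on the vector $1$. For the upper bound, use $v_i\otimes s_i\le1\otimes|s_i|$ and Voiculescu's inequality $\|\sum y_i\|\le\max\|y_i\|+2(\sum\tau(y_i^2))^{1/2}$ for the free centered variables $y_i=|s_i|-\kappa$.
\end{remark}

Theorem \ref{th1} rests on a deterministic statement. Let $\tr$ be the normalized trace. Tuples of matrices $Y^{(n)}$ \emph{converge in moments} to a tuple $y$ in $(\cN,\tau)$ if $\tr p(Y^{(n)})\to\tau(p(y))$ for all scalar $*$-polynomials $p$. They \emph{converge strongly} if also $\|p(Y^{(n)})\|\to\|p(y)\|$.

\begin{thm}\label{th2}
Suppose that $r$-tuples $X^{(n)}$ of Hermitian matrices converge strongly to $s=(s_1,\dots,s_r)$.

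{\rm(1)} If $A$ is unital and has the LLP, then for every noncommutative polynomial $P$ with coefficients in $A$,
$$\|P(X^{(n)})\|\to\|P(s)\|_{A\omax\cS_r}=\|P(s)\|_{A\omax\cL_r}.$$

{\rm(2)} Let $L(X;Y)$ be a fixed finite sum of terms of the forms
$$a\otimes p(X),\qquad a\otimes p(X)Y_jq(X),\qquad\tr(p(X)Y_j)\,a\otimes q(X),$$
with $a\in M_k(\mathbb C)$ and scalar polynomials $p,q$. Put
$${\rm val}(X)=\inf_Y\lmax\left({\rm Re}\,L(X;Y)\right),$$
where the $Y_j$ range over the Hermitian contractions of the same size as $X$. Then ${\rm val}(X^{(n)})\to{\rm val}(s)$. In ${\rm val}(s)$ the trace is $\tau$, and the infimum is the same over $\cS_r$ and over $\cL_r$.
\end{thm}

The quantity in (2) is the value of a semidefinite program whose unknowns grow with $n$. The closest earlier results that we know concern the basic semidefinite relaxation of random lifts \cite{MOSW} and matrix ranges at a fixed level \cite{GS}. The proof of Theorem \ref{th2} combines two known tools. One is Kirchberg's tensor product theorem. The other is Haagerup's smoothing argument \cite{Haa79}, which has been used in the same way to compare a reduced free group algebra with its weak closure (see \cite{Oza}).

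We next compare the maximal and the minimal limit. Let $C_A(r)$ be the least constant such that
\begin{equation}\label{CA}
\Big\|\sum_{i=1}^ra_i\otimes s_i\Big\|_{M_m(A)\omax\cL_r}\le C_A(r)\Big\|\sum_{i=1}^ra_i^2\Big\|^{1/2}
\end{equation}
for all $m$ and all self-adjoint $a_1,\dots,a_r\in M_m(A)$. It is nondecreasing in $r$, and $2\le C_A(r)\le2r$. No lifting property is assumed in the next theorem.

\begin{thm}\label{th3}
For a unital $C^*$-algebra $A$ the following are equivalent:
\begin{equation*}
\begin{split}
({\rm a})\quad&A\text{ is nuclear},\\
({\rm b})\quad&A\omin\cS_2=A\omax\cS_2,\\
({\rm c})\quad&A\omin C^*_{\rm red}(\mathbb F_2)=A\omax C^*_{\rm red}(\mathbb F_2),\\
({\rm d})\quad&C_A(r)=2\text{ for every }r,\\
({\rm e})\quad&\liminf_{r\to\infty}\,\log C_A(r)/\log r=0.
\end{split}
\end{equation*}
\end{thm}

Thus, over an algebra with the LLP, the classical bound $2\sigma$ either holds at all matrix levels or fails by a power of the dimension of the space of entries.

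\begin{cor}\label{cor1}
Let $A$ be unital with the LLP. Consider Wigner matrices over the algebras $M_m(A)$ with bounded, centered, self-adjoint entries. Put $\sigma^2=\|\E x_{12}^2\|$ and $\xi=\lim\lmax(\bQ_n)$. If $A$ is nuclear, then always $\xi\le2\sigma$. Otherwise there is $\delta>0$ such that, for every large $r$, some such matrix has entries in a space of dimension at most $r$ and satisfies $\xi>r^\delta\sigma$.
\end{cor}

\begin{cor}\label{cor2}
Every exact $C^*$-algebra with the LLP is nuclear. So is every unital $C^*$-algebra with the LLP which is subexponential in the sense of \cite{Pis14}.
\end{cor}

For example, the reduced $C^*$-algebra of an exact discrete group has the LLP only if the group is amenable.

\section{Sufficiency of Conditions of Theorem \ref{th1}}

\subsection{Some facts on tensor products}
We use the following standard facts; see \cite{BO,Pis20}.

\begin{enumerate}
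\item[(F1)] If $\Phi:B\to B'$ is ucp, so is ${\rm id}\otimes\Phi:A\omax B\to A\omax B'$. If $\varrho$ is a unital representation of $A$ and $\Phi:B\to\varrho(A)'$ is ucp, then $a\otimes b\mapsto\varrho(a)\Phi(b)$ is ucp on $A\omax B$.

\item[(F2)] A von Neumann subalgebra $\cN_0$ of a tracial von Neumann algebra $\cN$ is the range of a trace preserving conditional expectation. By (F1), the map $A\omax\cN_0\to A\omax\cN$ is isometric. Hence, for a tuple $y$ in $\cN$, the norm and the spectrum of $P(y)$ in $A\omax\cN$ depend only on $P$ and the $*$-moments of $y$. We denote this norm by $\|P(y)\|_{\max}$.

\item[(F3)] (Kirchberg \cite{Kir}.) If $A$ has the LLP, then $A\omin B=A\omax B$ for every injective von Neumann algebra $B$. This applies to a product $B=\prod_nM_{N_n}(\mathbb C)$.
\end{enumerate}

For self-adjoint $z$ we have $\lmax(z)=\|z+C\|-C$ when $C\ge\|z\|$. So the statements below on norms of polynomials also apply to $\lmax$ of self-adjoint polynomials.

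\subsection{Some auxiliary lemmas}

The lower bound requires only convergence in moments.

\begin{lemma}\label{lower}
Let $A$ have the LLP. Suppose that tuples of matrices $Y^{(n)}$ are bounded in norm and converge in moments to $y$. Then, for every $*$-polynomial $P$ with coefficients in $A$,
$$\liminf_n\|P(Y^{(n)})\|\ge\|P(y)\|_{\max}.$$
\end{lemma}

\begin{proof}
Let $\lambda$ exceed the lower limit, and pass to a subsequence on which $\|P(Y^{(n)})\|\le\lambda$. Let $B$ be the product of the corresponding matrix algebras, and let $Y=(Y^{(n)})_n$, a tuple in $B$. By (F3),
$$\|P(Y)\|_{A\omax B}=\|P(Y)\|_{A\omin B}=\sup_n\|P(Y^{(n)})\|\le\lambda.$$
The tracial ultraproduct of the matrix algebras along a free ultrafilter is a tracial von Neumann algebra and a quotient of $B$. The image of $Y$ in it has the same $*$-moments as $y$. Thus (F1) and (F2) give $\|P(y)\|_{\max}\le\lambda$.
\end{proof}

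\begin{lemma}\label{smooth}
There are trace preserving ucp maps $T_u:\cL_r\to\cS_r$, $u>0$, such that for all $p,q\in\cS_r$, as $u\to0$,
\begin{equation}\label{bimod}
\|T_u(p)-p\|\to0,\qquad\sup_{y\in\cL_r,\ \|y\|\le1}\|T_u(pyq)-pT_u(y)q\|\to0.
\end{equation}
Consequently $A\omax\cS_r\to A\omax\cL_r$ is isometric for every $A$.
\end{lemma}

\begin{proof}
Identify $L^2(\cL_r)$ with the full Fock space over $\mathbb C^r$. The component $y_l$ of degree $l$ of $y\in\cL_r$ is a polynomial in $s$. The semicircular form of Haagerup's inequality \cite{Boz99} states that $\|y_l\|\le(l+1)\|y_l\|_2$. The free Ornstein--Uhlenbeck map $T_u$ is ucp and trace preserving, and multiplies $y_l$ by $e^{-ul}$ \cite{VDN,Boz99}. The series $T_u(y)=\sum_le^{-ul}y_l$ therefore converges in norm, and $T_u(y)\in\cS_r$. The first limit in \eqref{bimod} is clear for polynomials and extends by density.

Write $T_u=V^*\rho(\cdot)V$ in Stinespring form. For $q\in\cS_r$,
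$$\|\rho(q)V-Vq\|^2=\|T_u(q^*q)-T_u(q)^*q-q^*T_u(q)+q^*q\|\to0.$$
Using this for $q$ and for $p^*$ gives the second limit.

Finally, for $z$ in the algebraic tensor product of $A$ and $\cS_r$, (F1) gives
$$\|z\|_{A\omax\cS_r}=\lim_{u\to0}\|({\rm id}\otimes T_u)z\|_{A\omax\cS_r}\le\|z\|_{A\omax\cL_r}.$$
The reverse inequality is (F1) for the inclusion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
(1) Let $N_n$ be the size of $X^{(n)}$. By strong convergence, $p(s)\mapsto(1\otimes p(X^{(n)}))_n$ extends to a $*$-homomorphism
$$\cS_r\to\prod_nM_{N_n}(A)\Big/\bigoplus_nM_{N_n}(A).$$
Its range commutes with the elements $(a\otimes1)_n$, $a\in A$. By the definition of the maximal norm,
$$\limsup_n\|P(X^{(n)})\|\le\|P(s)\|_{A\omax\cS_r}.$$
By Lemma \ref{smooth} the right side is $\|P(s)\|_{\max}$, and Lemma \ref{lower} gives the matching lower bound.

(2) Denote the two limiting infima by ${\rm val}_{\cS}$ and ${\rm val}_{\cL}$. In ${\rm val}_{\cS}$ we may restrict to $Y_j=f_j(s)$, where the $f_j$ are self-adjoint polynomials with $\|f_j(s)\|<1$. The matrices $f_j(X^{(n)})$ are then contractions for large $n$. Part (1) for $A=M_k(\mathbb C)$ and the convergence of traces give $\limsup{\rm val}(X^{(n)})\le{\rm val}_{\cS}$.

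Next, take minimizers $Y^{(n)}$ along a subsequence on which ${\rm val}(X^{(n)})$ tends to its lower limit $\lambda$. In the tracial ultraproduct, $(X^{(n)})_n$ generates a copy of $\cL_r$, and the image $Y$ of $(Y^{(n)})_n$ satisfies ${\rm Re}\,L(s;Y)\le\lambda$. The conditional expectation $\mathcal E$ onto $\cL_r$ is a trace preserving ucp bimodule map. Hence ${\rm Re}\,L(s;\mathcal EY)\le\lambda$, and ${\rm val}_{\cL}\le\liminf{\rm val}(X^{(n)})$.

Lastly, for self-adjoint contractions $Y_j\in\cL_r$, \eqref{bimod} and $\tau\circ T_u=\tau$ give
$$\|L(s;T_uY)-({\rm id}\otimes T_u)L(s;Y)\|\to0.$$
Since $T_u$ is ucp with values in $\cS_r$, this shows that ${\rm val}_{\cS}\le{\rm val}_{\cL}$.
\end{proof}

The coordinates in \eqref{expand} are uncorrelated but need not be independent. We therefore record the following consequence of known results.

\begin{lemma}\label{iid}
Let $\zeta$ be a bounded centered random vector in $\mathbb R^D$ with identity covariance. For each $n$, let $Z_1,\dots,Z_D$ be $n\times n$ matrices such that the $n^2$ vectors $(\sqrt nZ_\beta(j,k))_{\beta\le D}$ are independent copies of $\zeta$. Then, whatever the dependence between different $n$, the tuple $Z$ a.s.\ converges strongly to a free circular family.
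\end{lemma}

\begin{proof}
Fix matrices $a_0=a_0^*,a_1,\dots,a_D$, and let
$$S=a_0\otimes1+\sum_\beta(a_\beta\otimes Z_\beta+a_\beta^*\otimes Z_\beta^*).$$
Then $S-\E S$ is a sum of independent centered matrices of norm at most $R=O(n^{-1/2})$. Moreover $v^2=\|\E(S-\E S)^2\|=O(1)$, and $v_*^2=\sup\E|\langle f,(S-\E S)g\rangle|^2=O(n^{-1})$, the supremum being over unit vectors. Let $G$ be an independent Gaussian matrix with the same mean and covariance as $S$. The spectral universality theorem of Brailovskaya and van Handel \cite{BvH} bounds the Hausdorff distance between the spectra of $S$ and $G$ by
$$C\left(v_*u^{1/2}+R^{1/3}v^{2/3}u^{2/3}+Ru\right)$$
outside an event of probability at most $\dim(S)e^{-u}$. Taking $u=3\log n$, we see that this distance tends to zero a.s.

The matrix $G$ is the same expression in independent real Ginibre matrices. These converge strongly to a free circular family $c$, by Schultz \cite{Sch}. So a.s.\ the spectrum of $S$ eventually lies in any given neighborhood of the spectrum of the same expression in $c$. By density this holds simultaneously for all coefficients. The linearization theorem of \cite[Section 2]{HT} then gives $\limsup\|p(Z)\|\le\|p(c)\|$ for all $*$-polynomials $p$. Almost sure convergence in moments follows from the usual moment computation, whose leading terms involve only the covariance of $\zeta$. Since $\tau$ is faithful, it gives $\liminf\|p(Z)\|\ge\|p(c)\|$.
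\end{proof}

\subsection{The proof of sufficiency of Theorem \ref{th1}}

Assume (i)--(iii), and put $\mu=\E x_{12}$. Let $\bH_n^0$ have zero diagonal and off-diagonal entries $x_{jk}-\mu$. If $\mathbf J$ is the matrix of ones, then
$$\bH_n=\bH_n^0+{\rm diag}(x_{jj})+\mu\otimes(\mathbf J-\mathbf I).$$
By (i) and the Borel--Cantelli lemma, $\max_{j\le n}\lmax(x_{jj})^+=o(\sqrt n)$ a.s. Since $\mu\otimes\mathbf J\le0$, we get
\begin{equation}\label{up}
\lmax(\bH_n)\le\lmax(\bH_n^0)+o(\sqrt n).
\end{equation}
Let $\mathcal V_n\subset\mathbb C^n$ consist of the vectors whose coordinates sum to zero and vanish at every $j$ with $\|x_{jj}\|>n^{1/4}$. By the law of large numbers, $\dim\mathcal V_n=n-o(n)$ a.s. Writing $[\,\cdot\,]$ for the compression to $\mathcal V_n$, we have
\begin{equation}\label{down}
\lmax(\bH_n)\ge\lmax([\bH_n])\ge\lmax([\bH_n^0])-n^{1/4}-\|\mu\|.
\end{equation}

Fix $\varepsilon>0$. By truncating, centering and applying a linear map close to the identity, we obtain bounded centered vectors $\widehat\eta_{jk}=f(\eta_{jk})$ with identity covariance and $\E|\eta_{jk}-\widehat\eta_{jk}|^2\le\varepsilon^2$. Let $\widehat\bH_n$ be formed from them in the same way as $\bH_n^0$. Then
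$$\bH_n^0-\widehat\bH_n=\sum_\alpha\left({\rm Re}\,b_\alpha\otimes\mathbf W_\alpha+{\rm Im}\,b_\alpha\otimes\mathbf W_\alpha'\right).$$
Here $\mathbf W_\alpha$ and $\mathbf W'_\alpha$ are scalar Hermitian Wigner matrices whose entries above the diagonal are $\eta^\alpha_{jk}-\widehat\eta^\alpha_{jk}$ and $\sqrt{-1}\,(\eta^\alpha_{jk}-\widehat\eta^\alpha_{jk})$. By (ii) and the Bai--Yin theorem \cite[Chapter 5]{BS},
\begin{equation}\label{trunc}
\limsup_nn^{-1/2}\|\bH_n^0-\widehat\bH_n\|\le C\varepsilon\quad\text{a.s.},\qquad C=4\sum_\alpha\|b_\alpha\|.
\end{equation}

Now fix a power of two $m$, and let $n=mn'$. Divide $n^{-1/2}\widehat\bH_n$ into $m^2$ equal blocks, and let $\bK_n$ be the matrix obtained by deleting the diagonal blocks. A scalar Wigner matrix of order $n'$ with bounded centered entries has norm $O(\sqrt{n'})$ outside an event of exponentially small probability. Applying this to the components of the deleted blocks, and using \eqref{trunc}, we obtain
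\begin{equation}\label{block}
\limsup_{n'}\|n^{-1/2}\bH_n^0-\bK_n\|\le C\varepsilon+C_\varepsilon m^{-1/2}\quad\text{a.s.},
\end{equation}
where $C_\varepsilon$ does not depend on $m$. With $E_{pq}$ the matrix units of $M_m(\mathbb C)$, we can write
$$\bK_n=\sum_\alpha\left(b_\alpha\otimes U_\alpha+b_\alpha^*\otimes U_\alpha^*\right),\qquad U_\alpha=\frac1{\sqrt m}\sum_{p<q}E_{pq}\otimes Z_{\alpha pq}.$$
The $n'\times n'$ matrices $Z_{\alpha pq}$ satisfy the assumptions of Lemma \ref{iid}. So they a.s.\ converge strongly to free circular variables $c_{\alpha pq}$. By Voiculescu's matrix description of circular systems \cite{VDN}, the tuple $(m^{-1/2}\sum_{p<q}E_{pq}\otimes c_{\alpha pq})_\alpha$ has the same $*$-moments as $(t_\alpha^{(m)})_\alpha$.

Define $h_m$ by \eqref{h} with $t_\alpha^{(m)}$ in place of $t_\alpha$. Apply Theorem \ref{th2}(1) to the algebra $M_m(A)$ and the Hermitian matrices $\sqrt2\,{\rm Re}\,Z_{\alpha pq}$ and $\sqrt2\,{\rm Im}\,Z_{\alpha pq}$. Together with (F2), it gives
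\begin{equation}\label{Kup}
\lmax(\bK_n)\to\lmax(h_m)\quad\text{a.s.}
\end{equation}
The $U_\alpha$ are bounded in norm and $\mathcal V_n$ has codimension $o(n)$. Hence the compressions $[U_\alpha]$ also converge in moments to $t_\alpha^{(m)}$. By Lemma \ref{lower},
\begin{equation}\label{Kdown}
\liminf_{n'}\lmax([\bK_n])\ge\lmax(h_m)\quad\text{a.s.}
\end{equation}

Combining \eqref{up}, \eqref{down} and \eqref{block}--\eqref{Kdown}, we find that, along the multiples of $m$,
$$\limsup|\lmax(\bQ_n)-\lmax(h_m)|\le C\varepsilon+C_\varepsilon m^{-1/2}\quad\text{a.s.}$$
Since $\lmax(\bH_n)$ is nondecreasing in $n$, the same bound holds along all integers. Finally,
$$\|h-h_m\|\le2\sum_\alpha\|b_\alpha\|\,\|t_\alpha-t_\alpha^{(m)}\|\to0.$$
Letting $m\to\infty$ and then $\varepsilon\to0$ proves that $\lmax(\bQ_n)\to\lmax(h)$ a.s.

\section{Necessity of Conditions of Theorem \ref{th1}}

Suppose that $\lmax(\bQ_n)\to\xi$ a.s.

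\subsection{Necessity of condition (i)}
We have $\lmax(x_{nn})\le\lmax(\bH_n)$. So a.s.\ only finitely many of the independent events $\{\lmax(x_{nn})>(|\xi|+1)\sqrt n\}$ occur. Their probabilities are therefore summable, which is equivalent to (i).

\subsection{Necessity of conditions (ii) and (iii)}
We use the necessity part of the scalar theorem, in the form in which it is proved in \cite[Chapter 5]{BS} and \cite[Section 4]{YBH}: if $(w_{jk})$ is a complex Wigner array and the upper limit of $n^{-1/2}\lmax((w_{jk})_{j,k\le n})$ is a.s.\ at most a finite constant, then $\E|w_{12}|^4<\infty$, and $\E w_{12}$ is real and nonpositive.

A state $\varphi$ of $A$ is ucp, so
$$\lmax\big((\varphi(x_{jk}))_{j,k\le n}\big)\le\lmax(\bH_n).$$
Thus $\E|\varphi(x_{12})|^4<\infty$ and $\E\varphi(x_{12})\in(-\infty,0]$ for every state. Finitely many states separate the points of the finite dimensional space of entries, and (ii) follows. Then $\varphi(\E x_{12})\in(-\infty,0]$ for every state, which is (iii).

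\subsection{Necessity of condition (iv)}
Now that (i)--(iii) hold, Section 3 identifies $\xi$ with $\lmax(h)$. This proves Theorem \ref{th1}.

\subsection{The hypothesis on the algebra cannot be omitted}\label{nolimit}
We construct a Wigner matrix with bounded, centered, self-adjoint entries for which $\lmax(\bQ_n)$ a.s.\ has no limit. Taking a direct sum over the possible values of a random matrix is an idea of Pisier; see \cite[Appendix A]{CGV}.

Let $r=50$. Take independent symmetric arrays $(\epsilon^i_{jk})$, $i\le r$, of uniform random signs, and put $X_i^{(n)}=n^{-1/2}(\epsilon^i_{jk})_{j,k\le n}$. Let $\Omega(n,k)$ be the set of possible values $B=(B_i)$ of $X^{(n)}$ such that $\|B_i\|\le3$ and
$$\Big\|\sum_ia_i\otimes B_i\Big\|\le7\sqrt r$$
for all Hermitian matrices $a_i$ of order at most $k$ and norm at most $3$. By Anderson's theorem \cite{And}, $X^{(n)}$ a.s.\ converges strongly to $s$. Since $\|\sum a_i\otimes s_i\|\le6\sqrt r$, a compactness argument gives ${\rm P}(X^{(n)}\in\Omega(n,k))\to1$ for each fixed $k$. Choose $n_0<n_1<\cdots$ so that the sets $\Omega_l=\Omega(n_l,n_{l-1})$ satisfy ${\rm P}(X^{(n_l)}\notin\Omega_l)\le2^{-l}$. Put
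$$a_i=\bigoplus_{l\ge2\text{ even}}\ \bigoplus_{B\in\Omega_l}B_i,\qquad x_{jk}=\sum_i\epsilon_{jk}^ia_i,$$
and $A=C^*(1,a_1,\dots,a_r)$. Then $\bQ_n$ is the direct sum of the matrices $\sum_iB_i\otimes X_i^{(n)}$.

Almost surely $X^{(n_l)}\in\Omega_l$ for all large $l$. If $l$ is even, one summand of $\bQ_{n_l}$ has $B=X^{(n_l)}$. Testing it on the vector $n_l^{-1/2}\sum_je_j\otimes e_j$ gives $\lmax(\bQ_{n_l})\ge\sum_i\tr B_i^2=50$. If $l$ is odd, every summand has norm at most $7\sqrt{50}<50$. Indeed, for $B\in\Omega_{l'}$ this follows from $X^{(n_l)}\in\Omega_l$ when $l'<l$, and from the definition of $\Omega_{l'}$ when $l'>l$. So the limit does not exist.

\section{Necessity of nuclearity in Theorem \ref{th3}}

For tuples of operators on a Hilbert space $H$, put
$$\|a\|_{rc}=\max\Big\{\Big\|\sum_ia_ia_i^*\Big\|^{1/2},\Big\|\sum_ia_i^*a_i\Big\|^{1/2}\Big\},\qquad\|x\|_{oh}=\Big\|\sum_ix_i\otimes\overline{x_i}\Big\|^{1/2}.$$
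The last norm is taken on $H\otimes\overline H$. It is a minimal tensor norm, so it does not depend on the faithful representation chosen. For free semicircular variables $s_i$ and free Haar unitaries $u_i$ one has \cite{HP}
\begin{equation}\label{khin}
\Big\|\sum_ia_i\otimes s_i\Big\|_{\min}\le2\|a\|_{rc},\qquad\Big\|\sum_ia_i\otimes u_i\Big\|_{\min}\le2\|a\|_{rc}.
\end{equation}
Hence (a) implies (b), (c) and (d), and clearly (d) implies (e). It remains to deduce (a) from each of (b), (c) and (e).

\subsection{Completely positive maps on free group factors}
A lower bound for a maximal norm requires operators which commute with $A$. In Remark \ref{example} the commutant contained a semicircular family, but for a general $A$ no such family is at hand. The key point is that a completely positive image of one is always available.

\begin{lemma}\label{cp}
Let $x_1,\dots,x_r$ be self-adjoint elements of a von Neumann algebra $M\subset B(H)$, with $\|x\|_{oh}^2<1/2$. Let $u_1,\dots,u_r$ be the canonical generators of the group von Neumann algebra $L(\mathbb F_r)$. Then there is a normal ucp map $\Phi:L(\mathbb F_r)\to M$ with $\Phi(u_i)=x_i$.
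\end{lemma}

\begin{proof}
Put $S=\sum_ix_i\otimes\overline{x_i}$. For a unit vector $f$,
$$\sum_i|\langle x_if,f\rangle|^2=\langle S(f\otimes\bar f),f\otimes\bar f\rangle<1,$$
so the $x_i$ are contractions. Let $g_1,\dots,g_r$ generate $\mathbb F_r$. Put $x(g_i^{\pm1})=x_i$ and $x(e)=1$, and for a reduced word put $x(\gamma_1\cdots\gamma_l)=x(\gamma_1)\cdots x(\gamma_l)$.

This operator valued function is positive definite. The fact is due to Bo\.zejko \cite{Boz89}, and we recall a proof. Define $V_g:H\to\ell^2(\mathbb F_r)\otimes H$ by $V_ef=\delta_e\otimes f$ and
$$V_{g\gamma}f=V_gx(\gamma)f+\delta_{g\gamma}\otimes(1-x(\gamma)^2)^{1/2}f,$$
whenever $\gamma$ is a letter and $g\gamma$ is longer than $g$. By induction, $V_g$ is an isometry whose range is supported on the prefixes of $g$. If $g\gamma$ is not a prefix of $k$, then $V_k^*V_{g\gamma}=V_k^*V_gx(\gamma)$, and the reduced word for $k^{-1}g\gamma$ is that for $k^{-1}g$ followed by $\gamma$. Of two distinct words, at least one is not a prefix of the other. Induction on the sum of the lengths, taking adjoints when necessary, now gives $V_k^*V_g=x(k^{-1}g)$ for all $k$ and $g$.

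By Naimark's dilation theorem, $x(g)=V^*\rho(g)V$, where $V$ is an isometry, $\rho$ is a unitary representation, and the vectors $\rho(g)Vf$ span a dense subspace. Bounding the sum over reduced words by the sum over all words, we obtain
\begin{align*}
\sum_{g\in\mathbb F_r}|\langle\rho(g)Vf,Vf\rangle|^2
&\le\sum_{l\ge0}2^l\sum_{i_1,\dots,i_l}|\langle x_{i_1}\cdots x_{i_l}f,f\rangle|^2\\
&=\sum_{l\ge0}2^l\langle S^l(f\otimes\bar f),f\otimes\bar f\rangle<\infty.
\end{align*}
A square summable positive definite function is a diagonal coefficient of the regular representation (Godement's theorem, \cite[13.8.6]{Dix}). So the cyclic subrepresentation generated by each $Vf$ is contained in the regular representation. These subrepresentations span $\rho$. Hence $\rho$ is contained in a multiple of the regular representation, and it extends to a normal representation of $L(\mathbb F_r)$. The map $\Phi=V^*\rho(\cdot)V$ is normal and ucp. It sends the group elements into $M$, and therefore all of $L(\mathbb F_r)$ into $M$.
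\end{proof}

\begin{lemma}\label{pair}
Let $\varrho$ be a unital representation of $A$, and write $\varrho_m={\rm id}_{M_m}\otimes\varrho$. For self-adjoint $x_1,\dots,x_r\in\varrho(A)'$ and any $a_1,\dots,a_r\in M_m(A)$,
\begin{align}
\Big\|\sum_i\varrho_m(a_i)(1\otimes x_i)\Big\|&\le\sqrt2\,\|x\|_{oh}\Big\|\sum_ia_i\otimes u_i\Big\|_{\max},\label{pair1}\\
\Big\|\sum_i\varrho_m(a_i)(1\otimes x_i)\Big\|&\le\kappa^{-1}\|x\|_{oh}\Big\|\sum_ia_i\otimes s_i\Big\|_{\max}.\label{pair2}
\end{align}
\end{lemma}

\begin{proof}
Suppose first that $\|x\|_{oh}^2<1/2$, and take $\Phi$ from Lemma \ref{cp} with $M=\varrho(A)'$. By (F1), the left side is at most $\|\sum a_i\otimes u_i\|_{\max}$. Rescaling $x$ gives \eqref{pair1}.

For \eqref{pair2}, realize $s_i=(c_i+c_i^*)/\sqrt2$ with free circular variables $c_i$. In the polar decompositions $c_i=u_i|c_i|$, the $u_i$ are Haar unitaries, the $|c_i|$ are quarter-circular with mean $\kappa$, and all $2r$ factors are $*$-free \cite{VDN}. So the conditional expectation $\mathcal E$ onto the copy of $L(\mathbb F_r)$ generated by the $u_i$ satisfies $\mathcal E(c_i)=\kappa u_i$. Then $\Phi\circ\mathcal E$ is ucp and sends $s_i$ to $\sqrt2\kappa x_i$. Apply (F1) and rescale as before.
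\end{proof}

\subsection{Injectivity of the commutants}
Decompositions into a row and a column were used as a test for injectivity by Haagerup and Pisier \cite{HP,Pis95}. The passage to finite algebras through a crossed product follows Haagerup \cite{Haa85}. We quote three results.

\begin{enumerate}
\item[(F4)] (Wittstock; see \cite[Section 3.6]{BLM}.) Let $A$ act on $H$ by a unital representation, and let $\mathcal X\subset\mathcal Y$ be operator $A$-bimodules. Every completely bounded $A$-bimodule map $\mathcal X\to B(H)$ extends to an $A$-bimodule map on $\mathcal Y$ with the same completely bounded norm.

\item[(F5)] (Connes \cite{Con}, Haagerup \cite[Lemma 2.2]{Haa85}.) A finite von Neumann algebra $N$ is injective if
$$\Big\|\sum_{j=1}^kpw_j\otimes\overline{pw_j}\Big\|_{\min}=k$$
for all $k$, all unitaries $w_1,\dots,w_k\in N$ and all nonzero central projections $p\in N$.

\item[(F6)] (Takesaki \cite{Tak}.) The crossed product $\widetilde M=M\rtimes\mathbb R$ by a modular group is semifinite, and $\widetilde M\rtimes\mathbb R\cong M\bar\otimes B(L^2(\mathbb R))$ for the dual action. Any crossed product $N\rtimes\mathbb R$ is the fixed point algebra of an action of $\mathbb R$ on $N\bar\otimes B(L^2(\mathbb R))$. Averaging with an invariant mean shows that it is the range of a conditional expectation, not necessarily normal.
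\end{enumerate}

\begin{lemma}\label{inj}
Let $K_r\ge1$ be nondecreasing, with $\liminf\log K_r/\log r=0$. Suppose that
\begin{equation}\label{star}
\Big\|\sum_{i=1}^r\varrho_m(a_i)(1\otimes x_i)\Big\|\le K_r\|a\|_{rc}\|x\|_{oh}
\end{equation}
for all $r$ and $m$, all unital representations $\varrho$ of $A$, all $a_i\in M_m(A)$ and all self-adjoint $x_i\in\varrho(A)'$. Then $A$ is nuclear.
\end{lemma}

\begin{proof}
\emph{Step 1: a decomposition in the commutant.} Fix $\varrho$, acting on $H$, and self-adjoint $x_1,\dots,x_r\in\varrho(A)'$. In $M_r(\mathbb C)\oplus M_r(\mathbb C)$ put $f_i=E_{1i}\oplus0$ and $f_i'=0\oplus E_{i1}$. Consider the operator $A$-bimodules
$$\mathcal X=A\otimes{\rm span}\{f_i+f'_i:i\le r\}\ \subset\ \mathcal Y=A\otimes(M_r(\mathbb C)\oplus M_r(\mathbb C)).$$
At every matrix level, the norm of $\sum a_i\otimes(f_i+f_i')$ is $\|a\|_{rc}$. So \eqref{star} says that
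$$\sum_ia_i\otimes(f_i+f_i')\mapsto\sum_i\varrho(a_i)x_i$$
has completely bounded norm at most $K_r\|x\|_{oh}$. It is a bimodule map, because the $x_i$ commute with $\varrho(A)$. Let $\theta$ be an extension given by (F4), and put $y_i=\theta(1\otimes f_i)$ and $z_i=\theta(1\otimes f_i')$.

We have $\varrho(a)y_i=\theta(a\otimes f_i)=y_i\varrho(a)$, so $y_i\in\varrho(A)'$. Likewise $z_i\in\varrho(A)'$. The matrices $\sum_iE_{i1}\otimes f_i$ and $\sum_iE_{1i}\otimes f_i'$ have norm one. Applying $\theta$ to their entries gives
\begin{equation}\label{dec}
x_i=y_i+z_i,\qquad\Big\|\sum_iy_i^*y_i\Big\|^{1/2},\ \Big\|\sum_iz_iz_i^*\Big\|^{1/2}\le K_r\|x\|_{oh}.
\end{equation}

\emph{Step 2: passage to finite algebras.} Now let $\varrho$ be the universal representation and $M=\varrho(A)'$. Step 1 applies to $\varrho\otimes1$, whose commutant is $M\bar\otimes B(L^2(\mathbb R))$. Let $\mathcal E$ be a conditional expectation from this algebra onto $\widetilde M$. Let $p$ be a nonzero finite projection of $\widetilde M$, put $N=p\widetilde Mp$, and let $\tau$ be a tracial state of $N$.

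Take self-adjoint $x_1,\dots,x_r\in N$ and decompose them as in \eqref{dec}. The map $y\mapsto p\mathcal E(y)p$ is a completely positive contraction which fixes $N$. By the Schwarz inequality it preserves the bounds in \eqref{dec}, so we may assume that $y_i,z_i\in N$. Since $\tau(z_i^*z_i)=\tau(z_iz_i^*)$, the triangle inequality in $L^2(\tau)$ gives
\begin{equation}\label{trace}
\Big(\sum_i\tau(x_i^2)\Big)^{1/2}\le2K_r\|x\|_{oh}.
\end{equation}

\emph{Step 3: removal of the constant.} Let $w_1,\dots,w_k$ be unitaries of $N$, with $k\ge2$, and put $W=\sum_jw_j\otimes\overline{w_j}$. Let $x$ consist of the $2k$ real and imaginary parts of the $w_j$. Then $\sum x_i^2=kp$ and $\sum x_i\otimes\overline{x_i}=(W+W^*)/2$. Thus \eqref{trace} gives $k\le4K_{2k}^2\|W\|$. The same inequality for the $k^l$ unitaries $w_{j_1}\cdots w_{j_l}$ reads
$$k^l\le4K_{2k^l}^2\|W^l\|\le4K_{2k^l}^2\|W\|^l.$$
Let $r\to\infty$ along a sequence on which $\log K_r=o(\log r)$, and let $l$ be the largest integer with $2k^l\le r$. Then $l\sim\log r/\log k$, so $K_{2k^l}^{1/l}\le K_r^{1/l}\to1$. Taking $l$th roots gives $\|W\|=k$.

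A nonzero central projection of $N$ is again a finite projection of $\widetilde M$, so the same conclusion holds in every central summand of $N$. By (F5), $N$ is injective. The finite projections of the semifinite algebra $\widetilde M$ form a net increasing to $1$, and hence $\widetilde M$ is injective. By (F6), so are $M\bar\otimes B(L^2(\mathbb R))$ and $M$. Injectivity passes to commutants, so $A^{**}=M'$ is injective. By the theorem of Connes, Choi and Effros \cite{Con,CE}, $A$ is nuclear.
\end{proof}

\subsection{The proofs of Theorem \ref{th3} and its corollaries}

\begin{proof}[Proof of Theorem \ref{th3}]
Assume (e). Applying \eqref{CA} to the self-adjoint matrices $\left(\begin{smallmatrix}0&a_i\\a_i^*&0\end{smallmatrix}\right)$ shows that $\|\sum a_i\otimes s_i\|_{\max}\le C_A(r)\|a\|_{rc}$ for all $a_i\in M_m(A)$. By \eqref{pair2}, condition \eqref{star} holds with $K_r=\kappa^{-1}C_A(r)$. Lemma \ref{inj} gives (a).

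Assume (b) or (c), and let $B$ be $\cS_2$ or $C^*_{\rm red}(\mathbb F_2)$ accordingly. In both cases $B$ contains two free Haar unitaries. For $\cS_2$ one can take $\exp(2\pi\sqrt{-1}F(s_j))$, $j=1,2$, where $F$ is the semicircle distribution function. Since $\mathbb F_r\subset\mathbb F_2$, the algebra $B$ contains free Haar unitaries $u_1,\dots,u_r$ for every $r$. The hypothesis passes from $A$ to $M_m(A)$. So (F1), (F2) and \eqref{khin} give
$$\Big\|\sum_ia_i\otimes u_i\Big\|_{\max}\le\Big\|\sum_ia_i\otimes u_i\Big\|_{M_m(A)\omax B}=\Big\|\sum_ia_i\otimes u_i\Big\|_{\min}\le2\|a\|_{rc}.$$
By \eqref{pair1}, condition \eqref{star} holds with $K_r=2\sqrt2$, and Lemma \ref{inj} again gives (a).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
For self-adjoint entries, the $b_\alpha$ in \eqref{expand} are self-adjoint and $\sigma^2=\|\sum b_\alpha^2\|$. The symmetry $s\mapsto-s$ and Theorem \ref{th1} give $\xi=\|\sum b_\alpha\otimes s_\alpha\|_{\max}$. Every self-adjoint tuple $(b_\alpha)$ occurs, since we may take the $\eta^\alpha_{jk}$ to be independent signs. The two assertions now follow from (d) and from the negation of (e).
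\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
Exactness, the LLP and nuclearity each hold for an algebra if and only if they hold for its unitization. So we may assume that $A$ is unital. Independent GUE matrices a.s.\ converge strongly to a free semicircular family \cite{HT}. If $A$ has the LLP, Theorem \ref{th2} shows that the limit of $\|P(X^{(n)})\|$ is the maximal norm of $P(s)$. If $A$ is also exact, \eqref{HT} shows that it is the minimal norm. Polynomials are dense, so (b) holds and $A$ is nuclear.

Suppose instead that $A$ has the LLP and is $C$-subexponential. Pisier \cite[(0.8) and Section 4]{Pis14} shows that each $M_m(A)$ is then $C$-subexponential, and that
$$\limsup_n\Big\|\sum_ia_i\otimes Y_i^{(n)}\Big\|\le2C\|a\|_{rc}\quad\text{a.s.}$$
for $a_i\in M_m(A)$ and independent normalized complex Ginibre matrices $Y_i^{(n)}$. Apply Theorem \ref{th2} to the GUE matrices $(Y_i^{(n)}+Y_i^{(n)*})/\sqrt2$. We obtain $C_A(r)\le2\sqrt2\,C$ for every $r$. So (e) holds, and $A$ is nuclear.
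\end{proof}

\end{document}
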